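# BOUNDED-OCCURRENCE CONSTRAINT EXPRESSIONS CAPTURE ALL TOTAL NP SEARCH PROBLEMS

Claude

*Autonomous unpublished manuscript*

## Abstract

For every finite set of Boolean relations, the fraction of clauses that can be satisfied in all formulas can also be satisfied in polynomial time. We ask whether this remains true when each variable occurs in at most $D$ clauses.

For every $D\ge2$ and every total NP search problem $Q$ we construct one monotone Boolean relation $R$, whose rank depends on $Q$ and $D$. Clauses apply $R$ to literals of distinct variables. Every formula with at most $D$ occurrences per variable is satisfiable, and finding a satisfying assignment is equivalent to $Q$ under polynomial-time Turing reductions. With $D+1$ occurrences, satisfiability is NP-complete.

It follows that all rational guarantees for bounded-occurrence formulas can be met in polynomial time if and only if TFNP = FP. We also show that it is undecidable, given $R$, whether all formulas with at most two occurrences per variable are satisfiable.

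## 1. Introduction

We study the complexity of finding an assignment whose existence is guaranteed. Let $\psi$ be a finite set of Boolean relations, and let $\tau_\psi$ be the largest fraction of clauses that can be satisfied in every $\psi$-formula. The algorithm MAXMEAN* of [Lieberherr (1982)] reaches this threshold in polynomial time. Such an algorithm is called P-optimal. [Lieberherr/Vavasis (1983)] add that the threshold can be approximated by linear programming. They close by warning that these questions may become very hard on proper subsets of the formulas.

The simplest such subset is obtained by bounding the number of occurrences of each variable. For $k$-SAT with $k\ge3$, all formulas are satisfiable up to a critical number of occurrences, and one more occurrence makes satisfiability NP-complete [Tovey (1984), Kratochvíl/Savický/Tuza (1993)]. The critical number is asymptotically the one given by the local lemma [Gebauer/Szabó/Tardos (2016)], and the local lemma is constructive [Moser/Tardos (2010)]. One might therefore expect guarantees for bounded-occurrence formulas to come with algorithms.

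We show that, for general relations, the always satisfiable side of this jump contains every total NP search problem, up to polynomial equivalence. For example, there is a fixed Boolean relation for which all formulas with two occurrences per variable are satisfiable, and satisfying them is equivalent to factoring integers. Conversely, every search problem of this kind is itself a total NP search problem. So the theorem determines exactly which complexities occur.

We also show that the critical number of occurrences cannot be computed from the relation. For $k$-SAT itself, the question of computability is discussed in [Hoory/Szeider (2005)], and we do not settle it.

The class TFNP of total NP search problems was introduced in [Megiddo/Papadimitriou (1991)]. Some of its subclasses have complete problems in constraint form, such as the three-valued circuit problem of [Deligkas et al. (2022)] for PPAD. The closest earlier result that we know is [Larrauri (2025)]. It uses tilings to show that rounding certain relaxations of promise constraint problems can be as hard as any problem in TFNP, and it derives undecidability results. There, a solution is guaranteed because a relaxation accepts the instance. Here the variables are Boolean, negations are free, and the only restriction is the number of occurrences.

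The bounded-occurrence classifications of [Feder (2001)] and [Dalmau/Ford (2003)] concern the decision problem with constants available. Two opposite unit clauses are then already unsatisfiable, so our case does not arise there.

The proof has two parts. Section 3 expresses a total search problem by local rules that can be obeyed on every finite structure of a certain kind. It combines familiar devices: machine tableaux as locally checkable labelings [Naor/Stockmeyer (1995)], local proofs that a structure is faulty [Balliu et al. (2018)], and parity constraints [Tseitin (1968)]. Section 4 replaces these rules by one Boolean relation. The difficulty is that a formula may identify and negate the arguments of different clauses in any way, and it must remain satisfiable.

Our relations have very large rank. The hardness concerns reaching the threshold exactly, or within $m^{-\varepsilon}$ on formulas with $m$ clauses. We do not prove hardness for a constant loss.

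## 2. Bounded Generalized Satisfiability

In this section we fix the terminology, which extends that of [Schaefer (1978)], and state the main theorem.

A relation of rank $k$ is a subset $R$ of $\{0,1\}^k$. It is *monotone* if changing a 0 to a 1 never leads out of $R$. A $\psi$-formula is a finite sequence of clauses, each of which applies a member of $\psi$ to distinct variables. In an *$R$-formula*, each clause applies $R$ to literals of $k$ distinct variables. This is the case in which $\psi$ consists of all renamings of $R$.

A formula is *$D$-bounded* if each variable occurs in at most $D$ clauses. Put

$$\tau_{\psi,D}=\inf_{S}\ \max_{J}\ \frac{\text{number of clauses of }S\text{ satisfied by }J}{\text{number of clauses of }S},$$

where $S$ ranges over the nonempty $D$-bounded $\psi$-formulas and $J$ over the assignments. Define $\tau_{R,D}$ in the same way for $R$-formulas. Thus $\tau_{R,D}=1$ means that every $D$-bounded $R$-formula is satisfiable. FIND$(R,D)$ is the problem of finding a satisfying assignment for a satisfiable $D$-bounded $R$-formula.

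An *NP search problem* is a polynomial-time decidable set $Q$ of pairs $(x,y)$ of binary strings, with $|y|$ polynomially bounded in $|x|$. It is specified by a verifier together with these polynomial bounds. The task is to find $y$, given $x$. The problem is *total* if every $x$ has a $y$. We write TFNP = FP for the statement that every total NP search problem can be solved in polynomial time. All reductions run in polynomial time and must work whichever solutions the oracle returns.

**Theorem 2.1**

From an integer $D\ge2$ and an NP search problem $Q$ one can compute a monotone Boolean relation $R$ with the following properties.

1. $\tau_{R,D}=1$ if and only if $Q$ is total.
2. If $Q$ is total, then $Q$ reduces to FIND$(R,D)$ with one query, and FIND$(R,D)$ reduces to $Q$ with non-adaptive queries.
3. Satisfiability of $(D+1)$-bounded $R$-formulas is NP-complete.

The proof occupies the next two sections.

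## 3. Total Search on Boards

In this section we allow many-valued variables and prescribe how they may be connected.

A *system* $T$ consists of a finite set of labels, a nonempty finite set $A_\lambda$ of states for each label $\lambda$, and two relations $H,V\subseteq A\times A$. Here $A$ is the disjoint union of the sets $A_\lambda$, so a state determines its label.

A *board* is a finite set of labeled nodes with directed horizontal and vertical edges. Loops are allowed. Each node has four sides: east, west, north and south. A horizontal edge from $v$ to $v'$ uses the east side of $v$ and the west side of $v'$. A vertical edge uses the north side of $v$ and the south side of $v'$. Each side is used by at most one edge. In a *double board*, each side may be used by two edges.

A *solution* gives each node $v$ a state $a(v)$ belonging to its label. The pair $(a(v),a(v'))$ must lie in $H$ for each horizontal edge from $v$ to $v'$, and in $V$ for each vertical one.

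**Theorem 3.1**

From an NP search problem $Q$ one can compute a system $T$ with the following properties.

1. For each $x$ one can build a board in polynomial time, every solution of which yields in polynomial time a $y$ with $(x,y)\in Q$.
2. If $Q$ is total, then every board has a solution, and one can be found in polynomial time with non-adaptive queries to $Q$.
3. It is NP-hard to decide whether a double board has a solution.

The idea is that a rectangular board must carry a computation of the verifier, while every other connected board is excused.

### 3.1 The system

Choose a deterministic machine $M$ with one one-way infinite tape. Initially each cell holds a pair of letters from $\{0,1,\#\}$, forming two tracks, and the head is on cell 0. Let $x$ and $y$ be the longest $\#$-free prefixes of the two tracks. If $(x,y)\notin Q$, then $M$ enters a rejecting state within $t(|x|)$ steps. Otherwise it never does. Here $t$ is a polynomial with $t(n)>n$. Such a machine exists because an overlong $y$ can be rejected without being read to its end. We let a halted machine repeat its configuration, and we assume that the start state is not rejecting.

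The *content* of a cell is its tape symbol, together with the machine state if the head is there. There is a function $\delta$ that computes the next content of a cell from the present contents of that cell and its two neighbors. A special content $\vdash$ stands for the left neighbor of cell 0.

A *grid label* is a pair $(\sigma,\ell)$, where $\sigma$ is a set of directions and $\ell\in\{0,1,\#\}$. A node with such a label is a *corner* if $\sigma$ contains neither west nor south. A state for this label consists of:

- a bit $p$, a value $p_h\in\{0,1,*\}$ for each direction $h$, and a value $p_{hu}\in\{0,1,*\}$ for each ordered pair of perpendicular directions $h,u$;
- an excuse bit $e$, and a flow bit $f_h$ for each $h\in\sigma$;
- a window $(c_-,c_0,c_+)$ of three cell contents.

The state is *alarmed* if $p_h=*$ for some $h\in\sigma$, or if there are perpendicular $h,u\in\sigma$ with $p_{hu}=*$ or $p_{hu}\ne p_{uh}$. We admit the states that obey two rules.

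**(N1)** Unless the state is alarmed, $\sum_{h\in\sigma}f_h$ is congruent modulo 2 to $e$ at a corner, and to 0 elsewhere.

**(N2)** If $e=0$, then all of the following hold. The content $c_0$ does not carry the rejecting state. If west $\notin\sigma$, then $c_-={\vdash}$. If south $\notin\sigma$, then $c_0$ is an initial cell with $\ell$ on its first track; it carries the head in the start state at a corner, and no head elsewhere.

Each grid label has an admitted state with $e=0$ and all flow bits 0.

Call an edge *live* if both its ends have grid labels and each side it uses belongs to the set $\sigma$ of that node. Suppose a live edge joins side $h$ of $v$ to the opposite side $\bar h$ of $v'$. The relations $H$ and $V$ impose the following rules, read from both ends of the edge.

**(E1)** $p_h(v)=p(v')$, and $p_{hu}(v)=p_u(v')$ for each $u$ perpendicular to $h$.

**(E2)** $e(v)=e(v')$ and $f_h(v)=f_{\bar h}(v')$.

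**(E3)** Suppose $e(v)=0$. If $h$ is east, then $c_+(v)=c_0(v')$ and $c_0(v)=c_-(v')$. If $h$ is north, then $c_0(v')=\delta(c_-(v),c_0(v),c_+(v))$.

For part 3 of the theorem we add five *color labels*, each with three states called 1, 2 and 3. A horizontal edge between nodes with two different color labels requires different numbers at its ends. All other edges that are not live impose no condition.

### 3.2 Proof of Theorem 3.1

*Part 1.* Let $t=t(|x|)$ and take the square grid with nodes $(i,j)$, $0\le i,j\le2t$. At each node let $\sigma$ be the set of sides that are in use. Write $x\#\cdots\#$ along the bottom row and $\#$ elsewhere.

Consider a solution. By (E1), $p_h$ is the bit $p$ of a neighbor for each $h\in\sigma$. For perpendicular $h,u\in\sigma$, both $p_{hu}$ and $p_{uh}$ equal the bit $p$ of the same diagonal neighbor. So no node is alarmed. By (E2), $e$ is constant. Add the congruences (N1) over all nodes. Each edge contributes its flow bit twice and there is exactly one corner, so $e=0$.

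By (N2) the bottom row is the beginning of an initial configuration. Extend it by cells $(\#,\#)$, and let $y$ be the longest $\#$-free prefix of its second track. By (E3) and induction on $j$, the value $c_0$ at $(i,j)$ is the true content of cell $i$ at time $j$ whenever $i+j\le2t$. During the first $t$ steps the head stays in this region. By (N2) the machine does not reject during these steps. Hence $(x,y)\in Q$.

*Part 2.* The inequalities between nodes with color labels form a loopless graph of maximum degree two, which we color greedily. Now delete these nodes and all edges that are not live. We treat each remaining connected component separately.

Write $h(v)$ for the neighbor of $v$ on side $h$, if there is one. For any choice of the bits $p$, rule (E1) is satisfied by setting

$$p_h(v)=p(h(v)),\qquad p_{hu}(v)=p(u(h(v))),$$

with the value $*$ when the node in question does not exist. We always use these values.

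Call $v$ *regular* if $h(v)$ exists for every $h\in\sigma(v)$, and $u(h(v))$ and $h(u(v))$ exist and coincide for all perpendicular $h,u\in\sigma(v)$. There are three cases.

(a) *Some node $z$ is not regular.* We make $z$ alarmed. This is automatic if one of the required nodes is missing. Otherwise $u(h(z))\ne h(u(z))$ for some perpendicular $h,u\in\sigma(z)$, and we give these two nodes different bits $p$.

Put $e=1$ everywhere and choose the windows arbitrarily. Take a spanning tree rooted at $z$. Give each tree edge the parity of the number of corners below it as its flow, and set all other flow bits to 0. Then the congruence in (N1) holds at every node other than $z$, and $z$ is exempt.

(b) *All nodes are regular and there is no corner.* Put $e=1$, set all flow bits to 0, and choose the windows arbitrarily.

(c) *All nodes are regular and there is a corner $o$.* We claim that the component is a rectangle. The moves east and north are injective, and $o$ is in the image of neither. So the walks from $o$ to the east and to the north end, say after $\alpha$ and $\beta$ steps. Closing one square at a time gives nodes $v(i,j)$ for $0\le i\le\alpha$ and $0\le j\le\beta$, joined as in a grid.

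By regularity, the existence of a neighbor on side $h$ is unchanged by a move perpendicular to $h$. Hence column 0 has no western neighbors and column $\alpha$ has no eastern neighbors. Likewise row 0 has no southern neighbors and row $\beta$ has no northern neighbors. The nodes $v(i,j)$ therefore make up the whole component. They are distinct, because $i$ and $j$ are the numbers of steps that can be taken to the west and to the south. This proves the claim.

Let $x$ be the longest $\#$-free prefix of the bottom row, and ask the oracle for $y$. Start $M$ with the letters of the bottom row on the first track and $y$ on the second, both continued by $\#$. The machine never rejects. Give $v(i,j)$ the contents of cells $i-1,i,i+1$ at time $j$, and set $e$ and all flow bits to 0. All rules hold, whatever the size of the rectangle.

The queries depend only on the board, so they are non-adaptive.

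*Part 3.* It is NP-complete to decide whether a graph of maximum degree four is 3-colorable [Garey/Johnson/Stockmeyer (1976)]. Given such a graph, assign the five color labels greedily so that adjacent vertices get different labels. Orient the edges along Euler tours, after joining the vertices of odd degree to one auxiliary vertex, which is then discarded. All indegrees and outdegrees are at most two. Declare the edges horizontal. The resulting double board has a solution exactly when the graph is 3-colorable. ∎

## 4. Simulation by One Boolean Relation

In this section we translate between boards and Boolean formulas, in both directions.

**Theorem 4.1**

From a system $T$ and an integer $D\ge2$ one can compute a monotone Boolean relation $R$ with the following properties. All translations take polynomial time.

1. Every board can be translated into a $D$-bounded $R$-formula, and every double board into a $(D+1)$-bounded one. The formula is satisfiable if and only if the board has a solution, and every satisfying assignment yields a solution.
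2. Every $D$-bounded $R$-formula can be translated into a board, every solution of which yields a satisfying assignment.

A node will be represented by a clause that announces its state by making a block of literals true. The clause may also remain mute. We arrange that it can be forced to speak only by $D-1$ other clauses that are connected to it almost exactly as intended.

### 4.1 Ports

For each direction $h$ we introduce $c=|A|+D-1$ *classes*. These are the *state classes* $(h,a)$ for $a\in A$, and the *mute classes* $(h,1),\dots,(h,D-1)$, where the numbers are regarded as new symbols. Put

$$\eta=\frac1{8D},\qquad d=\frac2{\eta^2},\qquad r=Ddc,\qquad g=(D+2)r.$$

For each unordered pair of classes $\gamma,\gamma'$, with $\gamma=\gamma'$ allowed, choose an integer $\mu(\gamma,\gamma')\ge dg$. Choose these integers at least $2r$ apart from each other, and let $\mu^*$ be the largest. Put

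$$w=dg+d^2c\mu^*+2r,\qquad K=(wr)^2,\qquad L=8D\cdot4^K .$$

Take a bipartite graph of maximum degree at most $d$ between $L$ *indices* and $L$ *groups*, with an edge between any $\eta L$ indices and any $\eta L$ groups. The union of $d$ random perfect matchings fails to have this property with probability at most

$$4^L(1-\eta)^{\eta Ld}\le 4^L\exp(-2L)<1 .$$

So such a graph exists and can be found by exhaustive search. We use it in the following form.

**(X)** Any set of at least $\eta L$ vertices on one side is adjacent to more than $(1-\eta)L$ vertices on the other side.

A *port* of direction $h$ is a set of argument positions with distinguished subsets, called *blocks*. There is one block $(\gamma,i)$ for each class $\gamma$ of direction $h$ and each index $i$. The port is built in three steps.

1. Each group receives $g$ positions. They are put into all blocks $(\gamma,i)$ for which $i$ is adjacent to that group.
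2. Whenever two distinct blocks, of classes $\gamma$ and $\gamma'$, share a group, new positions are added to just these two blocks until their intersection has size $\mu(\gamma,\gamma')$.
3. Each block is filled up to size $w$ with positions of its own.

Step 2 is possible because a block has at most $dg$ positions after step 1. Step 3 is possible because a block shares groups with at most $d^2c$ others. Each position lies in at most $dc$ blocks.

A block is *lit* if all its arguments are true.

### 4.2 The relation

We define three kinds of relations. Different ports of one relation use disjoint positions.

- The *sender* for a label $\lambda$ has one port of each direction. It holds if there is an $a\in A_\lambda$ such that, for each $h$, the port of direction $h$ has a lit block whose class is $(h,a)$ or mute.
- The *horizontal receiver* has an east port and a west port. In both it *watches* the blocks of the state classes and of the first mute class. It holds if no watched mute block is lit, and if $(a,a')\in H$ whenever blocks of classes $(\text{east},a)$ and $(\text{west},a')$ are both lit. The *vertical receiver* is defined in the same way with north, south and $V$.
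- For each direction $h$ and each $j$ with $2\le j\le D-1$, there is a *filter* with one port of direction $h$. It watches the blocks of class $(h,j)$, and it holds if none of them is lit.

Receivers and filters are called *listeners*. For $D=2$ there are no filters.

Let $R$ be the conjunction of all these relations on disjoint lists of arguments, with the arguments of the listeners negated. Then $R$ is monotone.

An $R$-formula splits into sender and listener clauses without any change in the numbers of occurrences. Conversely, a sender or listener clause extends to an $R$-clause by using fresh variables for the other parts. This preserves satisfiability, since each part is satisfiable. It is therefore enough to prove Theorem 4.1 for formulas made of senders and listeners, each applied to literals of distinct variables.

*Proof of Theorem 4.1, part 1.* Take a sender on fresh variables for each node. Put the $D-2$ filters of the appropriate direction on each of its ports. For each edge, put a receiver on the two ports that correspond to the sides it uses. A variable occurs at most $D$ times for a board, and at most $D+1$ times for a double board.

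Given a solution, make exactly one block true in each port of $v$, of class $(h,a(v))$, and make all other variables false. No other block is lit, since the blocks are distinct sets of the same size. So all clauses hold.

Conversely, given a satisfying assignment, let $a(v)$ be a state that witnesses the sender of $v$. On a port used by an edge, the receiver and the filters forbid all mute classes. So a block of class $(h,a(v))$ is lit there, and the receivers enforce $H$ and $V$. ∎

### 4.3 The board of an arbitrary formula

Fix a $D$-bounded formula $S$ of senders and listeners. We regard each block of each clause as a set of $w$ variables, ignoring signs but remembering its clause, class and index. Each variable lies in at most $Ddc=r$ blocks.

A sender block $U$ and a watched block $B$ *match* if $|U\cap B|>w-r$. A sender block is *matched* if some watched block matches it.

**Lemma 4.2**

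Let $U$ and $U'$ be intersecting blocks of one sender port. Let them be matched by watched blocks $B$ and $B'$ of one listener. If $U=U'$, then $B=B'$. Otherwise $B,B'$ have the same unordered pair of classes as $U,U'$.

*Proof.* Each of $U\setminus B$, $B\setminus U$, $U'\setminus B'$ and $B'\setminus U'$ has fewer than $r$ elements. So $|U\cap U'|$ and $|B\cap B'|$ differ by less than $2r$. Each of these two numbers is 0, $w$ or a value of $\mu$, and these possibilities are at least $2r$ apart. The two numbers are therefore equal. The value $w$ means that the two blocks coincide, and a value of $\mu$ determines the pair of classes. ∎

**Lemma 4.3**

Suppose that at least $3L/4$ blocks of class $\gamma$ in a sender port are matched. Then there are a listener $q$ and a set $I$ of at least $\eta L$ indices such that each block $(\gamma,i)$ with $i\in I$ is matched by a watched block of class $\gamma$ in $q$.

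*Proof.* For each matched block $(\gamma,i)$ choose one matching block, and color $i$ by the listener that contains it.

Suppose that every color has fewer than $3\eta L$ indices. Since $4D\eta<3/4$, we can greedily form $D$ disjoint families of colors, each with between $\eta L$ and $4\eta L$ indices. By (X), some group is adjacent to an index of every family. Each of the $D$ corresponding watched blocks misses fewer than $r$ variables of this group. As $g>Dr$, some variable occurs in $D$ different listeners and in the sender. This is impossible.

So some color $q$ has at least $3\eta L$ indices. Call such an index $i$ isolated if $(\gamma,i)$ meets no other block $(\gamma,i')$ of color $q$. There are fewer than $2\eta L$ isolated indices, because by (X) any two disjoint sets of $\eta L$ indices are adjacent to a common group. Let $I$ consist of the other indices of color $q$. By Lemma 4.2 their chosen matching blocks have class $\gamma$. ∎

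Call a sender port *attached* if at least $3L/4$ blocks are matched in each of its mute classes. Otherwise call it *free*.

**Lemma 4.4**

To each attached port $\pi$, of direction $h$ say, one can assign a receiver $q(\pi)$ and a set $J(\pi)$ of at least $(1-\eta)L$ indices so that the following hold.

1. If $i\in J(\pi)$, then every watched block that matches the block $(\gamma,i)$ of $\pi$ has class $\gamma$. If $\gamma$ is a state class or $(h,1)$, that watched block belongs to $q(\pi)$.
2. Different attached ports of the same direction have different receivers.

*Proof.* Apply Lemma 4.3 to the mute classes $(h,j)$ of $\pi$. We obtain listeners $q_1,\dots,q_{D-1}$ and index sets $I_1,\dots,I_{D-1}$. Since $q_j$ watches the class $(h,j)$, the clause $q_1$ is a receiver and the others are filters of different kinds. In particular these clauses are distinct. Put $q(\pi)=q_1$.

Call a variable of $\pi$ *exhausted* if it occurs in all of $q_1,\dots,q_{D-1}$. Together with the sender this accounts for $D$ occurrences, so it occurs in no other clause. Call a group *full* if it is adjacent to every $I_j$. A full group has at least $g-(D-1)r=3r$ exhausted variables. By (X) there are at least $(1-(D-1)\eta)L\ge\eta L$ full groups. Let $J(\pi)$ be the set of indices adjacent to a full group. By (X) again, it has at least $(1-\eta)L$ elements.

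For part 1, let $B$ match $U=(\gamma,i)$ with $i\in J(\pi)$. Then $B$ contains an exhausted variable, so it belongs to some $q_j$. The block $U$ contains a full group. It therefore meets a block $U'=((h,j),i')$ with $i'\in I_j$, and $U'$ is matched by a block $B'$ of class $(h,j)$ in $q_j$. Lemma 4.2 now shows that $B$ has class $\gamma$. Filters watch neither state classes nor $(h,1)$, so for these classes $j=1$.

For part 2, note that at least $3L/4-\eta L>L/2$ matched blocks of class $(h,1)$ in $\pi$ have their index in $J(\pi)$. By part 1 they are matched by blocks of class $(h,1)$ in $q(\pi)$. Two of them cannot match the same block, since they would then share more than $w-2r\ge\mu^*$ variables. So they match more than half of the $L$ blocks of class $(h,1)$ in $q(\pi)$.

Suppose that another attached port $\pi'$ of direction $h$ has the same receiver. Then some block of this receiver matches both a block $U$ of $\pi$ with index in $J(\pi)$ and a block $U'$ of $\pi'$. We have $|U\setminus U'|<2r$, so $U'$ contains an exhausted variable of $\pi$. But $\pi'$ belongs to a different sender, which is a contradiction. ∎

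We can now define the *board of $S$*. Its nodes are the sender clauses, with their labels. There is a horizontal edge from $v$ to $v'$ if the east port of $v$ and the west port of $v'$ are attached and have the same receiver. Vertical edges are defined in the same way. By part 2 of Lemma 4.4, each side is used by at most one edge.

The board and the sets $J(\pi)$ can be computed in polynomial time, since each sender shares variables with a bounded number of clauses.

### 4.4 From a solution to an assignment

We need a weak form of a known fact about independent transversals (see [Fellows (1990)] and [Alon (1992)]). We include the standard halving argument to show that it is algorithmic.

**Lemma 4.5**

Let a graph of maximum degree at most $K$ be given, together with disjoint vertex sets of size at least $4^K$. In polynomial time one can choose a vertex from each set so that no two chosen vertices are adjacent.

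*Proof.* Reduce each set to exactly $4^K$ vertices. Greedily split the edges into $2K$ matchings, and process these one at a time. In each round, pair up the remaining vertices within each set. The pairs and the current matching form a union of two matchings, which is bipartite. Keep one side of a bipartition. This halves each set and destroys all edges of the current matching. After $2K$ rounds one vertex of each set remains. ∎

Say that two different sender blocks *conflict* if they intersect, or if they both meet the same watched block. A block meets at most $wr$ blocks, itself included. So each sender block conflicts with at most $K$ others.

**Algorithm EXTEND**

Input: a $D$-bounded formula $S$ and a solution $a$ of its board.

Output: a satisfying assignment for $S$.

1. Give each sender port $\pi$ a set of candidate blocks. If $\pi$ is free, take its unmatched mute blocks. If $\pi$ is attached and is the port of direction $h$ of the sender $v$, take the blocks of class $(h,a(v))$ with index in $J(\pi)$.
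2. Choose one candidate for each port so that no two chosen blocks conflict.
3. Set the variables of each chosen block so that it is lit in its sender.
4. For each watched block that matches no chosen block, select one of its variables outside all chosen blocks, using different variables for different blocks. Set that variable so that its literal in this watched block is false.
5. Set the remaining variables arbitrarily.

*Proof of Theorem 4.1, part 2.* Every port has at least $L/4\ge4^K$ candidates, so Lemma 4.5 carries out step 2. The chosen blocks are disjoint, so step 3 is consistent. After step 3 all senders hold.

A watched block meets at most one chosen block. If it matches none, it therefore has at least $r$ variables outside all chosen blocks. Each variable lies in at most $r$ blocks. Hence Hall's condition holds, and step 4 can be carried out by bipartite matching. This use of Hall's theorem follows [Tovey (1984)].

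Now let $B$ be a watched block that is lit in its listener. By step 4 it matches a chosen block. Chosen blocks of free ports are unmatched, so this block belongs to an attached port $\pi$, say the port of direction $h$ of the sender $v$. By Lemma 4.4, $B$ has class $(h,a(v))$ and belongs to $q(\pi)$.

In particular no watched mute block is lit, and all filters hold. Suppose that a horizontal receiver has lit watched blocks in both ports. Their classes are $(\text{east},a(v))$ and $(\text{west},a(v'))$, where the board has a horizontal edge from $v$ to $v'$. So $(a(v),a(v'))\in H$, and the receiver holds. Vertical receivers are treated in the same way. ∎

*Proof of Theorem 2.1.* Apply Theorem 4.1 to the system of Theorem 3.1.

If $Q$ is total, the second parts of these two theorems produce a satisfying assignment for every $D$-bounded $R$-formula, using non-adaptive queries to $Q$. Their first parts turn any $x$ into one $D$-bounded $R$-formula whose satisfying assignments yield solutions for $x$. This is the other reduction. It also shows that $Q$ is total if $\tau_{R,D}=1$.

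Finally, part 3 of Theorem 3.1 and the translation of double boards give NP-hardness for $D+1$ occurrences. Membership in NP is clear. ∎

## 5. Limitations of P-optimality

In this section we compare bounded formulas with unrestricted ones. The first consequence says precisely when the guarantee of MAXMEAN* has an analogue for bounded formulas.

**Corollary 5.1**

For each $D\ge2$ the following are equivalent.

1. For every finite set $\psi$ of Boolean relations and every rational $\tau\le\tau_{\psi,D}$, some polynomial algorithm satisfies at least the fraction $\tau$ of the clauses of every $D$-bounded $\psi$-formula.
2. FIND$(R,D)$ is solvable in polynomial time for every monotone $R$ with $\tau_{R,D}=1$.
3. TFNP = FP.

*Proof.* Statement 2 is a special case of statement 1, and it implies statement 3 by Theorem 2.1. The task in statement 1 is a total NP search problem, once malformed inputs are given a dummy solution. So statement 3 implies statement 1. ∎

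For total $Q$ and fixed $\varepsilon>0$, the reduction from $Q$ still works if the oracle satisfies only the fraction $1-m^{-\varepsilon}$ of the $m$ clauses. Replace a formula with $s\ge2$ clauses by $z=s^{\lceil1/\varepsilon\rceil}$ disjoint copies. At most $(sz)^{1-\varepsilon}<z$ clauses fail, so some copy is completely satisfied.

Next we turn to the computation of the threshold. For a relation $R$ that is neither empty nor full, let $f(R)$ be the largest $D$ with $\tau_{R,D}=1$. This number is finite, since the clauses with all sign patterns on one list of variables cannot hold together.

**Corollary 5.2**

For each $D\ge2$, the set of monotone relations $R$ with $\tau_{R,D}=1$ is $\Pi^0_1$-complete. In particular $f$ is not computable.

*Proof.* The complement is recursively enumerable, by a search for an unsatisfiable formula. For a Turing machine $Z$, let $Q_Z$ consist of the pairs $(x,y)$ such that $y$ is empty and $Z$ does not halt on the empty tape within $|x|$ steps. This problem is total exactly when $Z$ never halts. Apply part 1 of Theorem 2.1. The relations constructed there are neither empty nor full. ∎

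For two occurrences the main theorem can be stated in terms of graphs. Let $R$ be monotone of rank $k$. Consider a loopless $k$-regular multigraph in which the edges at each vertex are numbered $1,\dots,k$. An *$R$-orientation* is an orientation in which, at each vertex, the indicator vector of the incoming edges belongs to $R$.

**Corollary 5.3**

For every total NP search problem $Q$ there is a monotone $R$ such that every such multigraph has an $R$-orientation, and finding one is equivalent to $Q$ under polynomial-time Turing reductions.

*Proof.* Take $R$ from Theorem 2.1 with $D=2$. An orientation problem is an $R$-formula in which each variable occurs once with each sign. So an orientation exists and can be found with queries to $Q$.

Conversely, take a 2-bounded $R$-formula. Its clauses become vertices, and variables that occur with both signs become edges. Every other occurrence becomes a half-edge. Take two copies of this structure and join each half-edge to its twin. Given an $R$-orientation, read the values of the edge variables from one copy and make all the remaining literals true. By monotonicity the formula is satisfied. ∎

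Finally, [Lieberherr/Vavasis (1983)] found that search and decision have polynomially related complexity in their setting. For monotone relations and bounded formulas, this can fail only in the always satisfiable case. The proof uses forcing formulas in the manner of [Kratochvíl/Savický/Tuza (1993)].

**Proposition 5.4**

Let $R$ be monotone and nonempty, let $D\ge2$, and suppose that $\tau_{R,D}<1$. Then FIND$(R,D)$ reduces to deciding satisfiability of $D$-bounded $R$-formulas.

*Proof.* Start with an unsatisfiable $D$-bounded formula and replace its literals, one occurrence at a time, by fresh variables. The last formula obtained is satisfiable. Let $F$ be the first satisfiable one, and let $z$ be the variable just introduced. If $F$ had a satisfying assignment with $z=0$, then by monotonicity the preceding formula would be satisfiable. So $F$ forces $z=1$, and $z$ occurs once in $F$.

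We can now simulate constants without exceeding $D$ occurrences. An argument 1 is replaced by a fresh variable, and an argument 0 by the literal $\neg z$ of a fresh copy of $F$. The oracle can therefore test whether a partial assignment extends to a satisfying one, and we fix the variables one at a time. ∎

## Conclusion

On the set of all $\psi$-formulas, a guarantee of existence always comes with a polynomial algorithm. Under any fixed bound $D\ge2$ on occurrences, the search problems behind such guarantees range over all of TFNP, already for one monotone Boolean relation and the threshold 1. Whether that threshold holds for a given relation is undecidable.

Our method leaves two questions open. The first is whether every total NP search problem reduces to reaching $\tau_{\psi,D}-\varepsilon$, for some $\psi$, $D$ and constant $\varepsilon>0$. The boards of Section 3 do not give this, because one violated rule can excuse a whole rectangle. The second is whether Theorem 2.1 holds when two clauses may share at most one variable.
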